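# SPARSE SAVE AND DIRECTIONAL REGRESSION: OPTIMAL RATES AND COMPUTATIONAL LIMITS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sliced average variance estimation (SAVE) and directional regression (DR) recover directions that sliced inverse regression cannot see. We determine how accurately a sparse central subspace can be estimated in this setting, with and without a bound on computing time. The slices are normal with unknown means and covariances. The dimension $p$, sparsity $s$, structural dimension $d$, number of slices $H$ and signal strength $\lambda$ may all vary with the sample size $n$. We first find the minimax rate up to constants. We then give a polynomial-time estimator and, by reduction from planted clique problems, a lower bound for all polynomial-time estimators. The two agree up to subpolynomial factors when each slice holds at least $\min(s^2,p)$ observations. The polynomial-time risk has three phases. In the middle phase, for bounded $H$ and $s\le\sqrt p$, it is $s^2/(n\lambda)$, while the minimax risk is about $s(d+\log p)/(n\lambda)$. With many slices, a gap remains even without sparsity.

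*Key words and phrases.* Sufficient dimension reduction, minimax rate, planted clique, sparsity.

## 1. Introduction

Sufficient dimension reduction replaces a predictor $X\in\mathbb R^p$ by linear combinations $\beta'X$ such that $Y\perp\!\!\!\perp X\mid\beta'X$. The smallest such column space is the central subspace, and $d$ denotes its dimension. Sliced inverse regression (SIR; Li (1991)) estimates it from the means of $X$ within $H$ slices of the response. SIR finds at most $H-1$ directions, and it misses those along which only the spread of $X$ changes. SAVE (Cook and Weisberg (1991)), DR (Li and Wang (2007)) and the likelihood method of Cook and Forzani (2009) also use the within-slice covariances. When the slices are normal, they recover the whole central subspace.

Minimax theory for SIR has been developed by Tan, Shi and Yu (2020), Lin et al. (2021) and Huang, Tian and Lin (2023). Sparse second-order procedures exist as well (Li (2007), Yu, Dong and Zhu (2016), Qian, Ding and Cook (2019)), but we know of no minimax theory for them.

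Tan, Shi and Yu (2020), working with normal slices, raised two questions. They asked for the minimax rates of sparse SAVE and DR. They also found that their convex relaxation has an error bound proportional to $s^2$ rather than $s$, and suggested a trade-off between accuracy and computation. For SIR with boundedly many slices, their refinement step removes the extra factor. We answer the first question and show that the trade-off is real in the second-order problem: over a polynomially wide range of sample sizes, no efficient refinement improves on the $s^2$ rate.

### 1.1. Loss functions

Let $P_B$ be the orthogonal projection onto the columns of $B$. For $\hat\beta$ of rank $d$ we use the projection loss. If the singular values of $\beta$ are bounded above and below, then

$$L(\hat\beta,\beta)=\|P_{\hat\beta}-P_\beta\|_F^2=2\operatorname{Tr}\{(I-P_{\hat\beta})P_\beta\}\asymp\min_G\|\beta-\hat\beta G\|_F^2. \tag{1}$$

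The loss is at most $2d$, and $L/2$ can be read as the number of directions missed. By (1), a well-conditioned change of inner product changes $L$ by a bounded factor. So the correlation loss of Tan, Shi and Yu (2020) is of order $L/d$, and all our bounds apply to it.

### 1.2. Main contributions

Put $N=n\lambda$, and suppose each slice holds at least a constant multiple of $s\log^3(pH)$ observations. Theorems 1 and 2 show that the minimax rate is $R\wedge d$, where

$$R=\frac{s\{d+\log(ep/s)\}}{N}\Big(1+\frac{Hd}{N}\Big). \tag{2}$$

Our main result concerns efficient estimators. Let $k=s\wedge\sqrt p$ and

$$q_k(N)=\begin{cases}d,&N<s\sqrt H,\\[2pt] d\wedge\dfrac{sk\sqrt H}{N},&s\sqrt H\le N<k^2\sqrt H,\\[6pt] 0,&N\ge k^2\sqrt H.\end{cases} \tag{3}$$

Theorem 3 attains $R+q_k(N)$ in polynomial time, up to logarithmic factors in $N$ and in the risk. Theorem 4 shows, under planted clique hypotheses, that $q_k(N)$ cannot be avoided, up to factors $n^\varepsilon$. The two match when $n\ge Hk^2$, a condition that leaves $N$ free to range over all three phases. There are two consequences.

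*A gap in the rate itself.* Let $H=2$ and $s\le\sqrt p$. For $s^2/d\ll N\ll s^2$, efficient estimators find almost all directions, but must miss about $s^2/N$ of them. For example, if $d=\sqrt s$ and $N=s^{7/4}$, the minimax risk is $s^{-1/4}$ and the polynomial-time risk is $s^{1/4+o(1)}$. Only the ordinary planted clique hypothesis is needed here.

*A gap without sparsity.* Let $s=p$ and let $d$ be fixed. Consistent estimation is possible once $N\gg p+\sqrt{pH}$. In polynomial time it requires $N$ of order $p\sqrt H$.

The closest computational lower bounds concern sparse principal components and canonical correlations (Berthet and Rigollet (2013), Wang, Berthet and Samworth (2016), Gao, Ma and Zhou (2017)). Others concern index models with a fixed number of indices (Brennan and Bresler (2020), Lou, Bresler and Pananjady (2025), Damian, Lee and Bruna (2025), Chen et al. (2026)). These locate a sample size below which efficient recovery fails. The middle phase of (3) is a different phenomenon, visible only when $d$ grows. The dependence on $H$ is related to tensor decomposition with additive noise (Zhang and Xia (2018), Zhang and Han (2019), Luo and Zhang (2022)).

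### 1.3. Organization of the paper

Section 2 formulates the problem, and Section 3 gives the minimax lower bound. Sections 4 and 5 study an optimal estimator and a polynomial-time estimator. Section 6 gives the computational lower bound, and Section 7 discusses limitations. All proofs are in the Appendix.

### 1.4. Notation

We write $\operatorname{av}$ for the average over $h\in[H]$. The Euclidean and operator norms are $\|\cdot\|$, and the nuclear norm is $\|\cdot\|_*$. For a matrix $B$, $B_J$ consists of its rows in $J$, $\operatorname{supp}(B)$ indexes its nonzero rows, $\|B\|_{2,1}$ is the sum of its row norms, and $\bar B=\operatorname{diag}(1,B)$. Put $\ell=\log(pH)$. Constants $c,C$ depend only on the constants $\kappa,m,C'$ below.

## 2. A general formulation of sparse SAVE and DR

### 2.1. Second-order inverse regression revisited

For each $h\in[H]$ we observe $n/H$ independent vectors from $N_p(\mu_h,\Sigma_h)$, where $p,H\ge2$. Put $\mu=\operatorname{av}\mu_h$ and $\Sigma=\operatorname{av}\Sigma_h$. Define

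$$M=\operatorname{av}\{(\mu_h-\mu)(\mu_h-\mu)'+(\Sigma_h-\Sigma)\Sigma^{-1}(\Sigma_h-\Sigma)\}.$$

The first term is the SIR kernel. When the means are equal, $M$ is the SAVE kernel and $2M$ is the DR kernel. In general $M$ has the same column space as the SAVE kernel, and the central subspace is $\Sigma^{-1}\operatorname{span}(M)$ (Cook and Forzani (2009)). So a basis $\beta\in\mathbb R^{p\times d}$ is given by

$$M\beta=\Sigma\beta\Lambda,\qquad\beta'\Sigma\beta=I_d,$$

where $\Lambda$ is the diagonal matrix of nonzero generalized eigenvalues.

### 2.2. The sparse problem

Let $D_h=(\mu_h-\mu,\ \Sigma_h-\Sigma)$, with columns numbered $0,\dots,p$, and let $\Gamma=\Sigma\beta$. The columns of $D_h$ lie in $\operatorname{span}(\Gamma)$. Hence

$$D_h=\Gamma A_h\bar\Gamma',\qquad A_h=\beta'D_h\bar\beta=(a_h,C_h),\qquad\operatorname{av}A_hA_h'=\Lambda, \tag{4}$$

with $C_h$ symmetric. Define the bilinear form

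$$Q(F,G)=\operatorname{av}\langle D_h,FD_hG\rangle.$$

If $B'\Sigma B=I_d$, then $\Gamma'BB'\Gamma\preceq I_d$, with equality at $B=\beta$. So by (4), $\beta$ maximizes $Q(BB',\overline{BB'})$ under this normalization. The sparse problem adds the constraint $|\operatorname{supp}(B)|\le s$.

## 3. Minimax lower bound

### 3.1. Parameter space

For constants $\kappa,m>1$, for $d\le s\le p$ and $0<\lambda\le1$, let $\mathcal P$ be the set of models such that:

(i) $M$ has rank $d$ and $|\operatorname{supp}(\beta)|\le s$;

(ii) $\|\Sigma_h\|\vee\|\Sigma_h^{-1}\|\le m$ for all $h$;

(iii) $\lambda I_d\preceq\Lambda\preceq\kappa\lambda I_d$.

This follows Tan, Shi and Yu (2020), but the means need not identify any direction, and $d$ and $H$ may grow. Neither $\Sigma$ nor its inverse is assumed sparse. Throughout we assume, for a sufficiently large constant $C_0$, that

$$n/H\ge C_0\,s\,\ell^3. \tag{5}$$

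### 3.2. Minimax lower bound

**THEOREM 1 (Lower bound).** *Let $H$ be even, $2\le d\le s/2$, $m\ge3$, $\kappa\ge32$ and $\lambda\le1/8$. Then*

$$\inf_{\hat\beta}\sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\hat\beta,\beta)\ge c(R\wedge d)\}\ge0.1.$$

**REMARK 1.** All our lower bounds use models with $\mu_h=0$. They therefore also hold when signal strength is measured by the SAVE or DR kernel.

## 4. Natural estimator and upper error bound

A *subsample* takes the same number of observations from each slice. Its sample means and unbiased sample covariances give estimates $\hat D_h$, $\hat\Sigma_h$ and $\hat\Sigma$. Let $\tilde D_h$ come from a second, independent subsample of the same size. Then

$$\hat Q(F,G)=\operatorname{av}\langle\hat D_h,F\tilde D_hG\rangle$$

is unbiased for $Q(F,G)$. This avoids the bias of SAVE with many slices found by Li and Zhu (2007). Using the two halves of the data, define

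$$\hat\beta=\operatorname*{argmax}_{B\in\mathbb R^{p\times d}}\hat Q(BB',\overline{BB'})\quad\text{s.t.}\quad B'\hat\Sigma B=I_d,\quad|\operatorname{supp}(B)|\le s. \tag{6}$$

**THEOREM 2 (Upper bound for $\hat\beta$).** *For any $C'>0$ and every $\mathbb P\in\mathcal P$, $L(\hat\beta,\beta)\le CR$ with probability at least $1-p^{-C'}$.*

**REMARK 2.** For bounded $d$ and $H$, the rate is $s\log(ep/s)/(n\lambda)$, as in Lin et al. (2021). Tan, Shi and Yu (2020) state their SIR rate with $\lambda^2$, over a class that permits rare slices. The last display in the proof of their lower bound uses $2\lambda^3+\lambda\le2\sqrt2\lambda^2$, which holds in the opposite direction. We do not rely on that bound.

## 5. Refined polynomial-time estimator

### 5.1. Three-step estimator

Problem (6) requires exhaustive search. We replace it by screening, a spectral step and a regression. The screening is a batch form of trace pursuit (Yu, Dong and Zhu (2016)). The final group Lasso follows Gao, Ma and Zhou (2017) and Tan, Shi and Yu (2020). In our setting, however, the initial estimate may miss some directions entirely.

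Let $t_*=\lceil C_1\log(2d)\rceil$. Divide half of the data into five equal subsamples, and the other half into $2t_*$ equal subsamples.

*Step 1.* Compute $\hat\Sigma$ from one large subsample and set $J=\varnothing$. Repeat the following $t_*$ times, each time with a new pair of small subsamples. For $j\in[p]$ and $0\le l\le p$, put

$$v_j=e_j-I_{\cdot J}\hat\Sigma_{JJ}^{-1}\hat\Sigma_{Jj},\qquad w_{jl}=\hat Q(v_jv_j',e_le_l').$$

Let $w_j$ be the sum of the $s+1$ largest $w_{jl}$ if $s\le\sqrt p$, and the sum of all $w_{jl}$ otherwise. Add to $J$ the $s$ indices with the largest $w_j$.

*Step 2.* Take two more large subsamples. For an index set $I$, let $\hat M_I$ be the symmetric part of $\operatorname{av}\hat D_h^I(\tilde D_h^I)'$, where the superscript keeps rows $I$ and columns $\{0\}\cup I$. Take the $d$ leading eigenvectors of $\hat M_J$, padded with zeros, and those of $\hat M_{[p]}$. Let $V$ be an orthonormal basis of their joint span.

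*Step 3.* With the last two subsamples, compute

$$\tilde A_h=V'\tilde D_h\bar V,\qquad\hat b=\operatorname{av}\hat D_h\bar V\tilde A_h',\qquad\omega^2=\|\operatorname{av}\tilde A_h\tilde A_h'\|.$$

Let $\hat\Sigma$ now come from the same subsample as $\hat D_h$. With $\varrho=C_2\,\omega\sqrt{(d+\log p)/n}$, solve

$$\hat B=\operatorname*{argmin}_B\ \operatorname{Tr}(B'\hat\Sigma B)-2\langle B,\hat b\rangle+\varrho\|B\|_{2,1}. \tag{7}$$

The estimator $\tilde\beta$ consists of the $d$ leading left singular vectors of $\hat B$. It does not use $\lambda$.

### 5.2. Statistical guarantees

**THEOREM 3 (Upper bound for $\tilde\beta$).** *Fix $C'>0$, take $C_1,C_2,C_3$ sufficiently large, and put $\ell_*=C_3\ell^3$. For every $\mathbb P\in\mathcal P$, with probability at least $1-p^{-C'}$,*

$$L(\tilde\beta,\beta)\le C\{\ell_*R+q_k(N/\ell_*)\}.$$

*If $N\ge\ell_*k^2\sqrt H$, then with the same probability*

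$$L(\tilde\beta,\beta)\le CR_+,\qquad R_+=\frac{s(d+\log p)}N\Big(1+\frac{Hd}N\Big).$$

## 6. Computational lower bound

Consider a $u$-uniform hypergraph on $v$ vertices. Under the null, each hyperedge is present independently with probability $1/2$. Under the alternative, all hyperedges within a uniformly random set of $v_0$ vertices are then added.

**HYPOTHESIS PC$_u$.** *If $\limsup\log v_0/\log v<1/2$, then for every sequence of randomized polynomial-time tests, the sum of the two error probabilities has limit inferior at least $1/2$.*

PC$_2$ is the usual planted clique hypothesis. For $u\ge3$ see Zhang and Xia (2018) and Luo and Zhang (2022). We allow the tests advice, which is used only to supply the model parameters. As is customary, real arithmetic and Gaussian draws have unit cost.

**THEOREM 4 (Polynomial-time lower bound).** *Let $(p,s,d,H,\lambda)$ depend on $n$ and satisfy the conditions of Theorem 1, with $s\ge n^\gamma$ and $p\le n^{1/\gamma}$ for some $\gamma>0$. Fix $\varepsilon>0$, put $k_*=k\wedge\sqrt{n/H}$, and suppose that $q=q_{k_*}(n^\varepsilon N)>0$. Assume* PC$_u$ *for all $u$, or only* PC$_2$ *if $H=n^{o(1)}$. Then every randomized polynomial-time estimator satisfies, for all large $n$,*

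$$\sup_{\mathbb P\in\mathcal P}\mathbb P\{L(\hat\beta,\beta)\ge c(1\vee n^{-\varepsilon}q)\}\ge1/4.$$

The proof multiplies a planted block entrywise by a Hadamard pattern. This raises its rank without changing the size of any entry. It then hides the block among independent copies generated by the reduction itself. An estimator that finds most directions must, by exchangeability, find those of the original block.

**REMARK 3.** We have $q=q_k(n^\varepsilon N)$, so that Theorems 3 and 4 match, in each of the following cases: $n\ge Hk^2$; $n^\varepsilon N<s\sqrt H$; or $d\lambda\sqrt H\le n^{-\varepsilon}$. For bounded $H$, the last condition says, up to the factor $n^\varepsilon$, that the total signal $\operatorname{Tr}\Lambda$ is bounded.

In the remaining range the reduction is not tight. The next result is unconditional evidence that (3) still applies there.

**PROPOSITION 1.** *Let $H,m,\lambda$ be as in Theorem 1. Let $r\le k_0$ be powers of two, $(s,p,d)=(2k_0,2k_0^2,2r)$ and $x=Nr/(k_0^2\sqrt H)$. There is a prior on $\mathcal P$ with the following property. If $j_*\le n/H$ and $j_*^2x\to0$, the projection of its likelihood ratio against standard normal data onto polynomials of degree at most $j_*$ has squared norm $1+o(1)$.*

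## 7. Discussion

With a bounded number of directions, the cost of computation is a threshold on the sample size. With many directions it is a term in the risk, namely the number $q_k(N)$ of directions that can be concealed. The factor $\sqrt H$ also shows that finer slicing can cost an efficient estimator much more than it costs an unrestricted one.

Our results assume normal slices of equal size satisfying (5), and the estimators use $d$ and an upper bound on $s$. Slices with boundedly many observations are not covered. Outside the cases in Remark 3, a tight reduction remains open; Proposition 1 concerns only low-degree tests.

## APPENDIX: PROOFS

### A.1. Preliminary lemmas

The singular values of $\beta$ and $\Gamma$ lie in $[m^{-1/2},m^{1/2}]$. By (4), $\operatorname{av}D_hD_h'\preceq C\lambda I$.

For a subsample with $\nu+1$ observations per slice, put $n_1=H\nu$ and $E_h=\hat D_h-D_h$. For a fixed $V$ with orthonormal columns, let $\mathcal G(V)$ be the event

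$$\tfrac12V'\Sigma_hV\preceq V'\hat\Sigma_hV\preceq2V'\Sigma_hV\quad\text{for all }h.$$

By the standard Wishart bound, it fails with probability at most $2He^{-c\nu}$ when $\nu\ge C\operatorname{rank}(V)$. Every subsample we use has $\nu\ge cC_0s\ell^2$. By a union bound we may therefore assume $\mathcal G(V)$ for all coordinate subspaces of dimension at most $\bar s=(t_*+2)s$. We may also assume it for any $p$ further subspaces of dimension at most $2d$ that are independent of the subsample.

Below, "with high probability" means that the failure probabilities add up to at most $p^{-C'}$ when the constants are large.

**LEMMA 1.** *Fix $V$ and $t\ge1$. Let $\xi$ be one of the arrays $(E_h\bar V/\sqrt H)_h$, $(V'E_h/\sqrt H)_h$ or $(\hat\Sigma-\Sigma)V$. For any linear map $K$, on $\mathcal G(V)$ and outside an event of probability $e^{-t}$,*

$$\|K\xi\|^2\le C(\|K\|_F^2+t\|K\|^2)/n_1. \tag{8}$$

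*Suppose the row and column spaces of $F$ lie in $\operatorname{span}(V)$. On $\mathcal G(V)$ for both subsamples, and outside an event of probability $4e^{-t}$,*

$$|(\hat Q-Q)(F,G)|\le C\sqrt{\frac{t\sigma^2}{n_1}}+C\,\frac{\sqrt{tH}\|F\|_F\|G\|_F+t\|F\|\|G\|}{n_1}, \tag{9}$$

*where $\sigma^2=\operatorname{av}(\|FD_hG\|_F^2+\|F'D_hG'\|_F^2)\le C\lambda\|F\|_F^2\|G\|^2$.*

**PROOF.** Fix a slice. Put $W=\Sigma_h^{-1/2}\hat\Sigma_h\Sigma_h^{-1/2}-I$, and partition $W$ according to $\operatorname{span}(\Sigma_h^{1/2}V)$ and its orthogonal complement. A linear functional of $(\hat\Sigma_h-\Sigma_h)V$ has the form $\langle K_1,W_{11}\rangle+\langle K_2,W_{21}\rangle$, with coefficients of comparable norm.

Work on the event $W_{11}\preceq I$, which contains $\mathcal G(V)$. Given the first block of coordinates, the second term is centered normal with variance at most $2\|K_2\|_F^2/\nu$. Diagonalizing the symmetric part of $K_1$ writes the first term as $\sum_ia_iz_i$, where the $z_i$ are independent copies of $\chi^2_\nu/\nu-1$. On the event, all $|z_i|\le1$. Moreover

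$$\mathbb E[e^{az}\mathbf 1\{|z|\le1\}]\le e^{4a^2/\nu}.$$

For $|a|\le\nu/4$ this follows from the chi-squared moment generating function. Otherwise it follows from $e^{az}\le e^{|a|}$.

The sample means are normal and independent of the covariances, the slices are independent, and centering over $h$ is a contraction. Hence $\mathbb E[e^{\langle y,\xi\rangle}\mathbf 1_{\mathcal G(V)}]\le e^{C\|y\|^2/n_1}$ for all $y$.

As in Hsu, Kakade and Zhang (2012), take $y=\sqrt{2a}K'g$ and integrate over a standard normal $g$. For $a=cn_1/\|K\|^2$ this gives

$$\mathbb E[e^{a\|K\xi\|^2}\mathbf 1_{\mathcal G(V)}]\le e^{Ca\|K\|_F^2/n_1}.$$

Markov's inequality yields (8).

The difference $\hat Q-Q$ is a sum of two linear forms and a bilinear form $\langle\xi,K\tilde\xi\rangle$, with $\|K\|_F=\sqrt H\|F\|_F\|G\|_F$ and $\|K\|=\|F\|\|G\|$. Apply (8) to the two linear forms, to $K\tilde\xi$, and to $\langle\xi,K\tilde\xi\rangle$ given $\tilde\xi$. This proves (9). ∎

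**LEMMA 2.** *Fix an index set $I$, and let $M_I=\operatorname{av}D_h^I(D_h^I)'$. For each $c_1>0$ there is $C$ such that $N\ge C\ell^2(|I|+\ell)\sqrt H$ implies $\|\hat M_I-M_I\|\le c_1\lambda$ with high probability.*

**PROOF.** We use Theorem A.1 of Chen, Gittens and Tropp (2012), after symmetrization and dilation. For independent centered matrices $S_h$ with dimensions at most $p+1$, and $j=C\ell$, it gives

$$\Big\|\sum S_h\Big\|_{L^j}\le C\sqrt j\,\Big(\Big\|\sum\mathbb ES_hS_h'\Big\|\vee\Big\|\sum\mathbb ES_h'S_h\Big\|\Big)^{1/2}+Cj\,\big\|\max_h\|S_h\|\big\|_{L^j}.$$

Let $\epsilon_h=(\hat\mu_h-\mu_h,\hat\Sigma_h-\Sigma_h)^I$, and define $\tilde\epsilon_h$ likewise. Before symmetrization,

$$\hat M_I-M_I=\operatorname{av}\{\epsilon_h(D_h^I)'+D_h^I\tilde\epsilon_h'+\epsilon_h\tilde\epsilon_h'\}-(\operatorname{av}\epsilon_h)(\operatorname{av}\tilde\epsilon_h)'.$$

Put $x=(|I|+\ell)H/n$ and $y=x/\sqrt H$. The hypothesis says that $\ell^2y\le\lambda/C$.

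Every bilinear form of $\epsilon_h$ in unit vectors has variance at most $CH/n$. So for $F\succeq0$, both $\|\mathbb E\epsilon_hF\epsilon_h'\|$ and $\|\mathbb E\epsilon_h'F\epsilon_h\|$ are at most $C\operatorname{Tr}(F)H/n$. The Wishart bound gives $\|\max_h\|\epsilon_h\|\|_{L^{2j}}\le C(\sqrt x+x)$. Also $\|D_h\|\le C\sqrt{H\lambda}$.

The moment inequality now bounds the two linear terms by $C\ell\sqrt{\lambda y}$, the term $\operatorname{av}\epsilon_h\tilde\epsilon_h'$ by $C\ell y$, and each of $\operatorname{av}\epsilon_h$ and $\operatorname{av}\tilde\epsilon_h$ by $C\ell\sqrt y$. Markov's inequality completes the proof. ∎

To count lost directions, let $\operatorname{def}_t(K)$ be the number of $i\le d$ for which the $i$th singular value of $K$ is below $t$. For $K$ with $d$ rows, put $\Psi_K=\operatorname{av}A_h\overline{KK'}A_h'$.

**LEMMA 3.** (a) *If $K_1$ has $d$ columns, $\operatorname{def}_{tt'}(K_1K_2)\le\operatorname{def}_t(K_1)+\operatorname{def}_{t'}(K_2)$.*

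(b) $\operatorname{def}_{t/2}(K+E)\le\operatorname{def}_t(K)+4\|E\|_F^2/t^2$.

(c) *For $t\le1$, $\operatorname{def}_{t^2\lambda/2}(\Psi_K)\le2\kappa\operatorname{def}_t(K)$.*

**PROOF.** For (a), take a subspace of dimension $d-\operatorname{def}_{t'}(K_2)$ on which $\|K_2x\|\ge t'\|x\|$. Intersect its image with a subspace of codimension $\operatorname{def}_t(K_1)$ on which $\|K_1y\|\ge t\|y\|$.

Part (b) is Weyl's inequality, since at most $4\|E\|_F^2/t^2$ singular values of $E$ exceed $t/2$.

For (c), $KK'\succeq t^2(I-P)$ for a projection $P$ of rank $b=\operatorname{def}_t(K)$. So $\Psi_K\succeq t^2(\Lambda-\operatorname{av}C_hPC_h)$. The subtracted matrix is positive semidefinite with trace at most $\kappa\lambda b$. At most $2\kappa b$ of its eigenvalues exceed $\lambda/2$. ∎

The proofs of Theorems 1 and 4 use the following models. Index the slices by $\pm1,\dots,\pm H/2$. Two groups of coordinates, $W$ and $Z$, satisfy

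$$W\sim N(0,I),\qquad Z=\Theta_hW+N(0,I),\qquad\Theta_{-h}=-\Theta_h. \tag{10}$$

Put $K=\operatorname{diag}(\operatorname{av}\Theta_h'\Theta_h,\operatorname{av}\Theta_h\Theta_h')$. Add $d-\operatorname{rank}(K)$ independent *padding coordinates* with variance $1+\operatorname{sgn}(h)\sqrt\lambda$. All other coordinates are independent standard normals.

**LEMMA 4.** *Let $m,\kappa,\lambda$ be as in Theorem 1. Suppose $\max_h\|\Theta_h\|\le1$ and the nonzero eigenvalues of $K$ lie in $[4\lambda,16\lambda]$. Then conditions* (ii) *and* (iii) *hold, and the central subspace is spanned by $K$ and the padding coordinates.*

**PROOF.** Each padding coordinate contributes the eigenvalue $\lambda$. On $(W,Z)$, the eigenvalues of $\Sigma_h$ lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$. Put $K_2=\operatorname{av}\Theta_h\Theta_h'$ and $F_h=\Theta_h\Theta_h'-K_2$. Then $\Sigma=\operatorname{diag}(I,I+K_2)$. Terms odd in $\Theta_h$ cancel, so

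$$M=\operatorname{diag}\{\operatorname{av}\Theta_h'(I+K_2)^{-1}\Theta_h,\ K_2+\operatorname{av}F_h(I+K_2)^{-1}F_h\}.$$

Since $\operatorname{av}F_h^2\preceq K_2\preceq I$, we get $K/2\preceq M\preceq2K$ and $I\preceq\Sigma\preceq2I$. Finally, $\Sigma$ preserves $\operatorname{span}(K)$. ∎

### A.2. Proof of Theorem 1

Let $r=\lfloor d/2\rfloor$, $s_0=s-d$ and $\mathcal D=s\{d+\log(ep/s)\}$.

*Packing.* We construct $\mathcal M\ge2$ matrices $\Delta_i\in\mathbb R^{(p-d)\times r}$, each with at most $s_0$ nonzero rows, such that

$$\|\Delta_i\|\le C,\qquad\|\Delta_i-\Delta_j\|_F^2\ge cr\quad(i\ne j),\qquad\log\mathcal M\ge c\mathcal D.$$

It suffices to treat the two terms of $\mathcal D$ separately.

For the term $sd$, fix $s_0$ rows and use entries $\pm s_0^{-1/2}$. At least half of these matrices have norm at most $C$. A Hamming ball of radius $s_0r/4$ contains at most a fraction $e^{-s_0r/8}$ of them. Greedy selection, or a pair $\pm\Delta$, gives $\mathcal M\ge2\vee\frac12e^{s_0r/8}$.

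The other term matters only when $p\ge Cs$. Form $s_1=r\lfloor s_0/r\rfloor$ disjoint groups of $\lfloor(p-d)/s_1\rfloor$ rows, and assign $s_1/r$ groups to each column. In each group choose one row, and put $\sqrt{r/s_1}$ in the assigned column. The columns are orthonormal. The Gilbert–Varshamov bound gives $e^{cs\log(ep/s)}$ choices that pairwise differ in at least a quarter of the groups.

For $0<a\le1$, let

$$B_i=\begin{pmatrix}I_r\\a\Delta_i\end{pmatrix}(I+a^2\Delta_i'\Delta_i)^{-1/2}.$$

Then $\|B_i-B_j\|_F^2\le Ca^2r$. The matrix $(-a\Delta_j,I)$ has bounded norm and annihilates $B_j$. Applying it to $B_i$ shows that $\|P_{B_i}-P_{B_j}\|_F^2\ge ca^2r$.

We use (10) with $W\in\mathbb R^r$ and $\operatorname{span}(\Theta_h)=\operatorname{span}(B_i)$. The total support has size at most $s$. We also use Birgé's form of Fano's lemma (Massart (2007), Corollary 2.18): if $\mathcal M\ge2$ laws have pairwise Kullback–Leibler divergences at most $\frac12\log\mathcal M$, then every rule for identifying them errs with probability at least $0.15$ under one of them.

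*Case 1: $N\ge Hd$, or $H$ is below a large constant.* Here $R\wedge d\asymp(\mathcal D/N)\wedge d$. Take $\Theta_h=\operatorname{sgn}(h)\sqrt{8\lambda}B_i$. Lemma 4 applies, and the divergences equal $4N\|B_i-B_j\|_F^2\le CNa^2r$. Choose $a^2r=c\{(\mathcal D/N)\wedge r\}$.

*Case 2: $N<Hd$ and $H$ is large.* For $h>0$ take $\Theta_h=B_iG_h$, where the $r\times r$ matrices $G_h$ have independent $N(0,8\lambda/r)$ entries. By (5), $\lambda<Hd/n\le1/(C_0\ell^3)$. Gaussian singular value bounds then show that Lemma 4 applies with probability at least $0.95$.

Integrate out the $G_h$. Change the sign of $W$ in slice $-h$, pool slices $\pm h$, and condition on their design matrix $\mathbf W$, with singular values $\sigma_1,\dots,\sigma_r$. After a rotation of the observations, the $Z$ data consist of pure noise and $r$ independent vectors

$$N(0,I+\theta_lP_{B_i}),\qquad\theta_l=8\lambda\sigma_l^2/r.$$

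This is a spiked covariance model, as in Cai, Ma and Wu (2013). The $l$th vector contributes the divergence $\theta_l^2\|P_{B_i}-P_{B_j}\|_F^2/\{4(1+\theta_l)\}$. Since $\mathbb E\sigma_l^4\le C(n/H)^2$, the total divergence is at most $CN^2a^2r/(Hd)$. Choose

$$a^2r=c\{(\mathcal DHd/N^2)\wedge r\}\asymp R\wedge d.$$

Discarding the prior mass outside $\mathcal P$ leaves an error probability of at least $0.1$. ∎

### A.3. Proof of Theorem 2

Put $\Pi=\hat\beta\hat\beta'$, $G_0=(\beta'\hat\Sigma\beta)^{-1}$, $\Pi_0=\beta G_0\beta'$, $\Delta=\Pi-\Pi_0$ and $\rho=\|\Delta\|_F$. Let $T$ be the union of the two supports. The eigenvalues of $\hat\Sigma_{TT}$ lie in $[1/(2m),2m]$. Multiplying $\Pi$ and $\Pi_0$ on both sides by $\hat\Sigma_{TT}^{1/2}$ gives orthogonal projections. Hence $\|\Pi\|,\|\Pi_0\|\le2m$ and, by (1), $\rho^2\asymp L(\hat\beta,\beta)$.

*Curvature.* Let $G=\Gamma'\Pi\Gamma$. By (4),

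$$Q(\Pi_0,\bar\Pi_0)-Q(\Pi,\bar\Pi)=-\langle\Gamma'\Delta\Gamma,\Psi\rangle,\qquad\Psi=\operatorname{av}\{a_ha_h'+C_h(G_0+G)C_h\}.$$

Since $G_0\succeq I/2$, we have $c\lambda I\preceq\Psi\preceq C\lambda I$. Write $\Gamma=\hat\Sigma\beta+\Phi$, where $\Phi=(\Sigma-\hat\Sigma)\beta$. The matrix $-\beta'\hat\Sigma\Delta\hat\Sigma\beta$ is the Gram matrix, in the $\hat\Sigma$ inner product, of the residuals of $\beta$ on $\hat\beta$. It is therefore positive semidefinite with trace at least $c\rho^2$.

The rest of $\Gamma'\Delta\Gamma$ has nuclear norm at most $C\rho\|\Phi_T\|_F$. By (8) and a union bound over $T$, $\|\Phi_T\|_F^2\le C\mathcal D/n\le CR$ with high probability. Thus

$$Q(\Pi_0,\bar\Pi_0)-Q(\Pi,\bar\Pi)\ge c\lambda\rho^2-C\lambda\rho\sqrt R. \tag{11}$$

*Fluctuation.* Let $\mathcal E=\hat Q-Q$. Because the covariance blocks are symmetric,

$$\mathcal E(\Pi,\bar\Pi)-\mathcal E(\Pi_0,\bar\Pi_0)=\mathcal E(\Delta,\overline{\Pi+\Pi_0}).$$

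Put $\rho_0=1\vee\sqrt R$ and $\|F\|_\diamond=(\|F\|_F/\rho_0)\vee\|F\|$. Fix a set $T$ of size at most $2s$. Consider matrices $F$ on $T\times T$ with rank at most $2d$ and $\|F\|_\diamond\le1$. Consider also matrices $G$ on $(\{0\}\cup T)^2$ with rank at most $2d+1$ and $\|G\|\le1$.

Each class has a $1/10$-net of size $e^{Csd}$ in its own norm. To see this, discretize the singular vectors in operator norm and the singular values in the corresponding vector norm. The difference of two members splits into two matrices of admissible rank, neither of larger norm. So the supremum of $|\mathcal E(F,G)|$ is at most its maximum over the nets plus $2/5$ of the supremum.

Apply (9) with $t=C\mathcal D$, and take a union bound over the nets and over $T$. With high probability,

$$\sup|\mathcal E(F,G)|\le C\Big\{\rho_0\sqrt{\frac{\lambda\mathcal D}n}+\rho_0\frac{\sqrt{Hd\mathcal D}}n+\frac{\mathcal D}n\Big\}\le C\lambda\rho_0\sqrt R.$$

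Since $\|\Delta\|\le\rho\wedge2m$, we have $\rho_0\|\Delta\|_\diamond\le C(\rho+\sqrt R)$. The matrix $\beta G_0^{1/2}$ is feasible in (6). Optimality and (11) therefore give $c\rho^2\le C\sqrt R(\rho+\sqrt R)$, so $\rho^2\le CR$. ∎

### A.4. Proof of Theorem 3

If $N<\ell_*s\sqrt H$, the claim follows from $L\le2d$. So assume $N\ge\ell_*s\sqrt H$. At each stage we condition on the earlier subsamples. Let $S\supseteq\operatorname{supp}(\beta)$ have size $s$.

*Step 1.* We have $\|v_j\|\le2m$. Apply (9) with $t=C\ell$, $F=v_jv_j'$, and either $G=e_le_l'$ or $G=I$. In both cases $\sigma^2\le CQ(F,G)$. Since $n_1\ge cn/\ell$,

$$|\hat Q(F,G)-Q(F,G)|\le\tfrac12Q(F,G)+C\ell^2\sqrt H\|G\|_F/n.$$

By (4), $Q(v_jv_j',I)\asymp\lambda\|\Gamma'v_j\|^2$. The sum of $Q(v_jv_j',e_le_l')$ over $l\in\{0\}\cup S$ has the same order, because $\beta_S'\Gamma_S=I_d$ bounds the singular values of $\Gamma_S$ from below. So for either definition of $w_j$, with high probability and in all rounds,

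$$c\lambda\|\Gamma'v_j\|^2-\tau\le w_j\le C\lambda\|\Gamma'v_j\|^2+\tau,\qquad\tau=C\ell^2k\sqrt H/n. \tag{12}$$

Let $f(J)$ be the minimum of $\operatorname{Tr}\{(\beta-B)'\hat\Sigma(\beta-B)\}$ over $B$ supported on $J$, and put $g_j=\beta'\hat\Sigma v_j$. Then $g_j'$ is row $j$ of $\hat\Sigma$ times the minimizing residual. Hence

$$f(J)=\sum_{j\in S\setminus J}\beta_{j\cdot}g_j,\qquad\|\beta_{J^c}\|_F^2\le2mf(J).$$

The Cauchy–Schwarz inequality gives the first bound below. Subtracting $(2m)^{-1}\sum_{j\in I}e_jg_j'$ from the residual gives the second, for any $|I|\le s$:

$$\sum_{j\in S}\|g_j\|^2\ge\frac{f(J)}{2m},\qquad f(J)-f(J\cup I)\ge\frac1{2m}\sum_{j\in I}\|g_j\|^2. \tag{13}$$

Again write $\Phi=(\Sigma-\hat\Sigma)\beta$, so that $\Gamma'v_j=g_j+\Phi'v_j$. The matrix $(v_j)_{j\in I}$ is supported on $J\cup I$ and has norm at most $2m$. By (8) and a union bound over sets of size at most $\bar s$,

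$$\sum_{j\in I}\|\Phi'v_j\|^2\le C\ell^2sd/n.$$

The selected set $I$ satisfies $\sum_Iw_j\ge\sum_Sw_j$. Combining this with (12) and (13) gives

$$f(J\cup I)\le(1-c)f(J)+C\eta,\qquad\eta=\ell^2\Big(\frac{sk\sqrt H}N+\frac{sd}n\Big).$$

Since $f(\varnothing)\le2d$, the final set satisfies $8m^2f(J)\le C\eta+1/2$ when $C_1$ is large. Now $\beta_J'\Gamma_J=I_d-\beta_{J^c}'\Gamma_{J^c}$. By Lemma 3(b), $\operatorname{def}_{1/2}(\beta_J'\Gamma_J)\le8m^2f(J)$. The left side is an integer, so

$$\operatorname{def}_c(\Gamma_J)\le C\eta. \tag{14}$$

*Step 2.* For any $I$ we have $M_I=\Gamma_I\Psi_{\Gamma_I'}\Gamma_I'$. Lemma 3 gives $b:=\operatorname{def}_{c'\lambda}(M_I)\le C\operatorname{def}_c(\Gamma_I)$ for a constant $c'$.

Suppose Lemma 2 applies to $I$ with $c_1=c'/4$. Every unit vector $x$ in the span of the leading $d-b$ eigenvectors of $\hat M_I$ then satisfies

$$c'\lambda/2\le x'M_Ix\le C\lambda\|\Gamma_I'x\|^2.$$

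So $K=\Gamma'V$ has $\operatorname{def}_c(K)\le b$, after decreasing $c$.

Lemma 2 applies to $I=J$, because $|J|\le C\ell s$. By (14), $\operatorname{def}_c(K)\le C\eta$.

If $N\ge\ell_*k^2\sqrt H$, then in fact $\operatorname{def}_c(K)=0$. For $s\le\sqrt p$ this holds because $\eta\le C/C_3$ and the deficiency is an integer. For $s>\sqrt p$ it holds because Lemma 2 applies to $I=[p]$ and $\operatorname{def}_c(\Gamma)=0$.

*Step 3.* Given the $\tilde A_h$, the mean of $\hat b$ is $\Sigma\beta\Omega$, where

$$\Omega=\operatorname{av}A_h\bar K\tilde A_h'=\Psi_KK+\operatorname{av}A_h\bar K(V'\tilde E_h\bar V)'.$$

The last term is the image of an array in Lemma 1 under a map of norm at most $C\sqrt\lambda$ and rank at most $2d^2$. By (8), its squared Frobenius norm is at most $C\lambda(d^2+\log p)/n$. Lemma 3 gives

$$\operatorname{def}_{c\lambda}(\Omega)\le C\operatorname{def}_c(K)+CR_+. \tag{15}$$

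Apply (8) to $(x'V'\tilde E_h\bar V)_h$, for $x$ in a net of the unit sphere of size $e^{Cd}$. Since $N\ge\log p$, this gives $\omega^2\le C(\lambda+Hd/n)$. By Cauchy–Schwarz, $\|\Omega\|\le C\omega$. Next,

$$\hat b-\hat\Sigma\beta\Omega=\operatorname{av}E_h\bar V\tilde A_h'+(\Sigma-\hat\Sigma)\beta\Omega.$$

Each row of either term is the image of an array in Lemma 1 under a map of norm at most $C\omega$ and rank at most $2d$. So with high probability, all rows of the left side have norm at most $\varrho/4$.

Put $\Delta=\hat B-\beta\Omega$. Optimality in (7) gives

$$\operatorname{Tr}(\Delta'\hat\Sigma\Delta)\le\tfrac32\varrho\|\Delta_S\|_{2,1}-\tfrac12\varrho\|\Delta_{S^c}\|_{2,1}.$$

In particular $\|\Delta\|_{2,1}\le4\sqrt s\|\Delta\|_F$. Theorem 1 of Raskutti, Wainwright and Yu (2010) implies that, with probability at least $1-Ce^{-c\nu}$,

$$x'\hat\Sigma_hx\ge c\|x\|^2-C\|x\|_1^2(\log p)/\nu\quad\text{for all }x.$$

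Apply this in every slice to every column of $\Delta$, using $\sum_l\|\Delta_{\cdot l}\|_1^2\le\|\Delta\|_{2,1}^2$ and (5). We get $\operatorname{Tr}(\Delta'\hat\Sigma\Delta)\ge c\|\Delta\|_F^2$. Hence

$$\|\Delta\|_F^2\le Cs\varrho^2\le C\lambda^2R_+.$$

The same argument bounds the whole sublevel set of (7) at $\beta\Omega$, so a minimizer exists.

By best rank-$d$ approximation, $\|(I-P_{\tilde\beta})\beta\Omega\|_F\le2\|\Delta\|_F$. Split $\mathbb R^d$ according to whether the singular values of $\Omega$ reach $c\lambda$. Then (1) and (15) give

$$L(\tilde\beta,\beta)\le C\operatorname{def}_c(K)+CR_+.$$

Both claims now follow from Step 2, since $R_+\le C\ell R$, $sd/n\le R$ and $L\le2d$. ∎

### A.5. Proof of Theorem 4

The claim becomes stronger as $\varepsilon$ decreases, so assume $\varepsilon\le\gamma/2$. Put $\delta=\varepsilon/10$. By (5), $k_*^2\ge s$.

*(1) Parameters.* We will superpose $g$ blocks of rank $r$.

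If $n^\varepsilon N<s\sqrt H$, take $p_*=s/4$, $r=1$ and $g=\lceil n^{-\varepsilon}d\rceil$.

Otherwise put $x=k_*^2\sqrt H/(n^\varepsilon N)$, which lies in $(1,k_*]$. Take $p_*=k_*^2/4$. Let $r$ be the largest power of two not exceeding $1\vee n^{-\varepsilon}(x\wedge d)$, and let $g=\lfloor(s/k_*)\wedge d/(2r)\rfloor$.

In both cases, for large $n$, we have $2gr\le d$, $gr\ge c(1\vee n^{-\varepsilon}q)$ and

$$r\le8n^{-\varepsilon}\sqrt{p_*},\qquad gr\le8n^{-\varepsilon}p_*,\qquad rN\le8n^{-\varepsilon}p_*\sqrt H. \tag{16}$$

Suppose that, for infinitely many $n$, a polynomial-time estimator has loss at most $gr/20$ with probability at least $3/4$ throughout $\mathcal P$. We derive a contradiction.

Let $v=\lceil n^\delta\rceil$. Let $p_0=v^a$ and $H_0=v^b$ be the largest powers of $v$ not exceeding $p_*$ and $H/2$. The exponents are bounded, so we may pass to a subsequence on which they are constant. If $H=n^{o(1)}$, take instead $v=\lfloor p_*\rfloor$, $a=1$ and $b=0$. Put

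$$u=2a+b,\qquad k_0=p_0^{1/2-\delta},\qquad h_0=H_0^{1/2-\delta},\qquad\alpha=1/\log n,\qquad e_0=\alpha^2k_0^2h_0.$$

For large $n$, $k_0\ge n^{-2\delta}\sqrt{p_*}$ and $h_0\ge n^{-2\delta}\sqrt H$. By (16), each of

$$\frac{k_0}r,\qquad\frac{p_0}{gr},\qquad\frac{e_0}{rN},\qquad\frac{e_0}{gr\sqrt H}\qquad\text{is at least }n^{2\delta}. \tag{17}$$

*(2) From a hypergraph to a Gaussian array.* Take an instance of PC$_u$ with $uv$ vertices and clique size $\lfloor uv^{1/2-\delta}\rfloor$. Split the vertices into $u$ equal parts, and keep the hyperedges that meet every part. Group the parts into sets of sizes $a$, $a$ and $b$; such unfoldings appear in Brennan and Bresler (2020).

This gives a $p_0\times p_0\times H_0$ array of independent fair bits. Under the alternative, the bits on a product set $I_1\times I_2\times I_3$ equal one. By hypergeometric concentration, the three sizes are $(1+o(1))$ times $k_0$, $k_0$ and $h_0$, except with superpolynomially small probability. Randomly permute each axis, so that the sets are uniform given their sizes.

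We convert bits to normals in the manner of Ma and Wu (2015). Replace a one by a draw from $N(\sqrt3\alpha,1)$. Replace a zero by a draw from the density proportional to $\{2\phi(y)-\phi(y-\sqrt3\alpha)\}_+$, obtained by rejection sampling from the standard normal density $\phi$. The discarded negative part lies in $y\ge c\log n$. So a fair bit becomes $N(0,1)$ up to total variation $e^{-c\log^2n}$. The total error is $o(1)$, and we ignore it.

*(3) Raising the rank.* Label each $i\in[p_0]$ by its residue $l(i)$ modulo $r$. Let $\mathcal H$ be an $r\times r$ Hadamard matrix. Multiply entry $(i,j,h)$ by $\zeta_i\zeta_j'\mathcal H_{l(i)l(j)}$, where the $\zeta_i$ and $\zeta_j'$ are independent random signs. The noise law is unchanged. The mean of layer $h$ becomes

$$\Xi_h^{(1)}=\alpha\mathbf 1\{h\in I_3\}\,U_1\mathcal HV_1'.$$

Here $U_1$ is $p_0\times r$, with entry $\zeta_i$ at $(i,l(i))$ for $i\in I_1$ and zeros elsewhere. The matrix $V_1$ is defined likewise from $I_2$.

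Append two arrays of fresh noise, and apply a $3\times3$ orthogonal matrix whose first column has all entries $1/\sqrt3$. This yields three arrays $T^{(1)},T^{(2)},T^{(3)}$ with independent standard normal noise. Each has mean $\Xi^{(1)}$ under the alternative and mean zero under the null. (The factor $\sqrt3$ in part (2) is used up here.)

Generate independent copies $\Xi^{(2)},\dots,\Xi^{(g)}$ of the planted mean by simulating the alternative. Add them to $T^{(1)}$, and call the result $T$. Under the alternative its mean is $\Xi=\sum_i\Xi^{(i)}$.

Let $\mathbf U=(U_1,\dots,U_g)$ and $\mathbf V=(V_1,\dots,V_g)$. By Chernoff bounds and (17), with probability $1-o(1)$ each column has $(1+o(1))k_0/r$ nonzero entries, and each row has at most

$$C(gk_0/p_0+\log n)\le n^{-\delta}k_0/r$$

nonzero entries. Given the supports, the rows are independent with diagonal second moments.

The matrix Chernoff bound (Tropp (2012), Theorem 1.1) concerns sums of independent positive semidefinite matrices of order $j$ and norm at most $b_0$. It shows that, for $0<\theta<1$, the spectrum of the sum lies in $[(1-\theta)\lambda_{\min},(1+\theta)\lambda_{\max}]$ except with probability $2je^{-\theta^2\lambda_{\min}/(3b_0)}$. Here $\lambda_{\min}$ and $\lambda_{\max}$ are the extreme eigenvalues of the mean. Thus, with probability $1-o(1)$,

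$$\|(r/k_0)\mathbf U'\mathbf U-I\|+\|(r/k_0)\mathbf V'\mathbf V-I\|=o(1). \tag{18}$$

Each $\Xi_h$ equals $\alpha\mathbf UF_h\mathbf V'$, where $F_h$ is block diagonal with blocks $\mathcal H$ or $0$. Since $\mathcal H\mathcal H'=rI$, (18) shows that $\sum_h\Xi_h\Xi_h'$ and $\sum_h\Xi_h'\Xi_h$ have column spaces $\operatorname{span}(\mathbf U)$ and $\operatorname{span}(\mathbf V)$. Their nonzero eigenvalues are all $(1+o(1))e_0/r$. Also $\|\Xi_h\|\le k_0$.

*(4) From the array to normal slices.* Put $t^2=4\lambda Hr/e_0$. By (17), $t^2=o(H/n)$. For each $h\le H_0$, draw independent standard normal matrices $\mathbf W$ and $\mathbf G$ of size $(2n/H)\times p_0$. Since $p_0\le n/H$, with probability $1-o(1)$ all of them satisfy $t\|\mathbf W\|\le1$. If this fails, accept the null. Otherwise set

$$\mathbf Z=t\mathbf WT_h'+(I-t^2\mathbf W\mathbf W')^{1/2}\mathbf G.$$

Given $\mathbf W$ and $\Xi$, the entries of $\mathbf Z-t\mathbf W\Xi_h'$ are exactly independent standard normals. Assign half of the rows of $(\mathbf W,\mathbf Z)$ to slice $h$. Assign the other half to slice $-h$, after changing the sign of $W$. Use $\Theta_h=0$ in the unused slices. Add $d-2gr$ padding coordinates and enough noise coordinates to reach dimension $p$, which is possible since $2p_0+d\le p$.

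Up to total variation $o(1)$, this is model (10) with $\Theta_h=t\Xi_h$. We have $\|\Theta_h\|\le tk_0=o(1)$, and the nonzero eigenvalues of $K$ are $(8+o(1))\lambda$. The support has size at most $2p_0+d\le s$ in the first case of part (1). In the second case it has size at most $3gk_0+d\le s$, because $k_0=o(k_*)$. By Lemma 4, the model belongs to $\mathcal P$ with probability $1-o(1)$.

*(5) The test.* Run the estimator on these data. Let $\hat P_W$ and $\hat P_Z$ be the diagonal blocks of $P_{\hat\beta}$ for $W$ and $Z$. Reject the null if

$$\operatorname{Tr}\hat P_W+\operatorname{Tr}\hat P_Z\le3gr\qquad\text{and}\qquad\mathcal T:=\sum_{h\le H_0}\langle T_h^{(2)},\hat P_ZT_h^{(3)}\hat P_W\rangle\ge e_0/4.$$

Condition on the planted arrays and the estimator. When the trace condition holds, the variance of $\mathcal T$ is at most $9H(gr)^2+2\|\Xi^{(1)}\|_F^2$. By (17) this is $o(e_0^2)$, outside an event of probability $o(1)$. Under the null, $\mathcal T$ has mean zero. So the type I error tends to zero.

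Under the alternative, let $\mathcal A$ be the event that the size bounds and (18) hold and that $L\le gr/20$. Then $\mathbb P(\mathcal A)\ge3/4-o(1)$. By (1), the padding coordinates carry at least $d-2gr-L/2$ of the trace of $P_{\hat\beta}$. So the trace condition holds on $\mathcal A$. Define

$$z_i=\frac r{k_0}\big[\operatorname{Tr}\{U_i'(I-\hat P_Z)U_i\}+\operatorname{Tr}\{V_i'(I-\hat P_W)V_i\}\big]\ge0.$$

On $\mathcal A$, (18) and (1) give $\sum_iz_i\le L\le gr/20$.

The $g$ planted arrays are exchangeable, and the data depend on them only through their sum. The event $\mathcal A$ is also symmetric in them. Therefore $\mathbb E[z_1\mathbf 1_{\mathcal A}]\le r/20$, and Markov's inequality gives

$$\mathbb P(\mathcal A,\ z_1\le r/4)\ge0.55-o(1).$$

Since $(I-\hat P_Z)\otimes(I-\hat P_W)\succeq0$, on this event

$$\langle U_1\mathcal HV_1',\ \hat P_ZU_1\mathcal HV_1'\hat P_W\rangle\ge(1-o(1))k_0^2-(1+o(1))k_0^2z_1/r\ge2k_0^2/3.$$

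So the conditional mean of $\mathcal T$ is at least $e_0/2$. By Chebyshev's inequality, the type II error is at most $0.45+o(1)$. The test runs in time polynomial in $v$, which contradicts PC$_u$. ∎

### A.6. Proof of Proposition 1

Split $[k_0^2]$ into $k_0$ groups of size $k_0$, and distribute the labels in $[r]$ evenly over the groups. Form $I_1$ and $I_2$ independently, by choosing one element uniformly from each group. Put

$$\Xi_{ij}=\mathcal H_{l(i)l(j)}\mathbf 1\{i\in I_1,j\in I_2\},\qquad A=\theta\begin{pmatrix}0&\Xi'\\\Xi&0\end{pmatrix},\qquad\theta^2=\frac{\lambda r}{k_0^2}.$$

Let $\mu_h=0$ and $\Sigma_{\pm h}=I\pm\zeta_hA$, with independent random signs $\zeta_h$. Then $M=A^2$ has $2r$ nonzero eigenvalues, all equal to $\lambda$. So the model lies in $\mathcal P$.

The likelihood ratios of $N(0,I+zA)$ and $N(0,I+\tilde A)$ against $N(0,I)$ have inner product $\det(I-zA\tilde A)^{-1/2}$. The coefficient of $z^j$ comes from the Hermite components of degree $2j$. Hence the required squared norm is the sum of the coefficients of $z^j$, for $2j\le j_*$, in

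$$\mathbb E\prod_{h=1}^{H/2}\det(I-z\zeta_h\tilde\zeta_hA\tilde A)^{-n_0},\qquad n_0=n/H,$$

where tildes denote an independent draw from the prior.

The overlaps $a=|I_1\cap\tilde I_1|$ and $b=|I_2\cap\tilde I_2|$ are independent $\operatorname{Bin}(k_0,1/k_0)$ variables, so $\mathbb Ea^j\le j^j$. Expanding the trace gives $|\operatorname{Tr}(A\tilde A)^j|\le2w^j$, where $w=\theta^2ab$.

Each factor is therefore dominated coefficientwise by $(1-zw)^{-2n_0}$. The $j$th coefficient of this series is at most $(3n_0w)^j/j!$ for $j\le n_0$. Averaging over the signs removes the odd coefficients. So in the relevant degrees, the product is dominated by $\cosh(3n_0wz)^{H/2}$, and hence by $\exp(3x^2a^2b^2z^2)$. The squared norm is at most

$$\sum_{i\ge0}(3j_*^4x^2)^i=1+o(1).\qquad∎$$
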